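# Which Stationary Divisor Methods Can Produce a Given Sequence of Seats?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary divisor method with cutpoint $c\in[0,1]$ awards seats one at a time. We ask what a finite sequence of awards reveals about $c$ when the votes are unknown. For at most three parties, the cutpoints that can produce the sequence form an interval. This fails for four parties. When the number of parties is unrestricted, every relatively open subset of $[0,1]$ that is a finite union of intervals with rational endpoints is the set of cutpoints of some sequence. In particular, there is a sequence that every stationary method can produce except Sainte-Laguë's. Finally, the largest possible number of connected components for $n$ parties is $n^{\Theta(\log n)}$. The upper bound holds for every house size, and the lower bound needs at most $n$ seats.

## 1 Introduction

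A divisor method determines both how many seats each party receives and the order in which it receives them [2]. This order is used to share out ministries in Northern Ireland [15], and it serves as a picking sequence in fair division [6]. The stationary divisor methods are indexed by a cutpoint $c\in[0,1]$. They include the methods of Adams ($c=0$), Sainte-Laguë ($c=1/2$) and D'Hondt ($c=1$).

For fixed votes, these methods are ordered along a scale. Cembrano et al. [5] observe that an apportionment produced by two cutpoints is produced by every cutpoint between them, and they bound the number of breaking points by $O(n^{4/3})$. Jones, Ohlinger and Wilson [11] order the sequences lexicographically by their cutpoints and count them. They also work backwards from a complete periodic sequence. Such a sequence determines the vote ratios, and its cutpoints form an intersection of intervals, one for each pair of parties [11, Theorem 7]. Kawane, Nagano and Izunaga [12] study a different inverse problem, in which the method, the votes and the seat totals are given and corrective weights are sought.

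In applications, one usually sees only the beginning of a sequence, and this does not determine the votes. We therefore ask which cutpoints produce a given *finite* sequence for *some* votes. For instance, if Adams' and D'Hondt's methods can each produce it, can Sainte-Laguë's? We know of no earlier work on this question.

The answer is yes for at most three parties, where the cutpoints form an interval. For four parties they need not form an interval. With enough parties, they can form any relatively open set made of finitely many intervals with rational endpoints. The number of intervals can grow faster than any polynomial in the number of seats, and we determine its growth up to a constant factor in the exponent.

We draw on two earlier lines of work. The two-party case rests on a theorem about digital line segments due to Dorst and Smeulders [7]; see also McIlroy [13]. Our count of components uses ideas from parametric shortest paths. The upper bound follows Gusfield's doubling argument [10], and the lower bound adapts the recursion of Carstensen [4] and Mulmuley and Shah [14]. Gajjar and Radhakrishnan [9] give an account of both. The main new tool converts a weighted directed graph into a sequence of seats. This is delicate because a sequence constrains every pair of parties, including the pairs that we would like to leave unrelated.

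Section 2 defines the cutpoint set of a sequence. Section 3 treats two and three parties. Section 4 gives the four-party example, realizes prescribed cutpoint sets, and counts components. Section 5 lists open questions, and the Appendix contains two technical proofs.

## 2 Cutpoint Sets

Let $\mathbf p=(p_1,\dots,p_n)$ be positive integer votes with $p_1\ge\dots\ge p_n$. For each integer $a\ge0$, party $i$ has a *claim* $(i,a)$ to its $(a+1)$st seat. This claim has *index* $a$ and *time* $(a+c)/p_i$. The method with cutpoint $c$ serves claims in order of time, with ties going to the lower-numbered party. As in [11], $S_c(h,\mathbf p)$ lists the parties that receive the first $h$ seats.

**Definition 1.** Let $w$ be a sequence of length $h$ in which the parties $1,\dots,n$ appear, numbered in order of first appearance. Its *cutpoint set* is
$$C(w)=\{c\in[0,1]: w=S_c(h,\mathbf p)\text{ for some }\mathbf p=(p_1,\dots,p_n)\}.$$

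**Example 1.** The order of ministerial choices in Northern Ireland reported in [11] is $w=(1,2,3,1,2,4,1,3)$, where the third entry stands for the Justice ministry. For $c>0$ and small $\eta>0$, it is produced by votes whose reciprocals are sufficiently close to being proportional to
$$1,\qquad 1+\eta,\qquad \frac{2+c}{1+c}+\eta,\qquad \frac{3/2+c}{c}.$$
Adams' method would give the first four seats to different parties. Hence $C(w)=(0,1]$.

For $i\ne j$, we say that $w$ *records* that $(i,a)$ precedes $(j,b)$ if the first claim is served in $w$ and the second is served later or not at all. In terms of the *positions* $x_i=-\log p_i$, the *recorded inequality* is
$$x_i<x_j+\log\frac{b+c}{a+c}.\tag{1}$$
At $c=0$, the logarithm is read as its limit, which may be infinite. Finitely many recorded inequalities imply the rest, since we need only those in which $b$ is at most the number of seats of party $j$.

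**Lemma 1.** *A cutpoint $c$ lies in $C(w)$ if and only if the recorded inequalities have a real solution. The set $C(w)$ is relatively open in $[0,1]$.*

*Proof.* If $w=S_c(h,\mathbf p)$, the inequalities hold weakly, with equality possible only when $i<j$. Adding $i\eta$ to $x_i$, for small $\eta>0$, makes them strict. Conversely, a solution can be perturbed so that the votes are rational, and then scaled so that they are integers. A solution also survives a small change in $c$. ∎

We regard an inequality $x_v<x_u+W$ as an arc from $u$ to $v$ of weight $W$. We will use the standard fact that a finite system of this kind, with finite weights, is solvable exactly when every directed cycle has positive weight. To obtain a solution, lower all weights slightly and let $x_v$ be the least weight of a possibly empty path ending at $v$.

## 3 Cutpoint Sets for Two and Three Parties

We allow intervals to be empty. The second part of the next proposition is the four-sides theorem for digital segments [7, 13], for which we include a short proof.

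**Proposition 1.** *Let $w$ be a two-party sequence.*

1. *The set $C(w)$ is an interval.*
2. *If $C(w)\neq\emptyset$, there are at most four recorded inequalities that imply all the others for every $c\in(0,1]$.*

*Proof.* Let $c>0$, $\alpha=p_1/(p_1+p_2)$ and $\beta=c(2\alpha-1)$. The claim $(1,a)$ strictly precedes $(2,k-a)$ exactly when $a<\alpha k+\beta$. If $a_k$ counts the 1s among the first $k+1$ terms of $w$, the recorded inequalities are therefore equivalent to
$$a_k-1<\alpha k+\beta<a_k\qquad(0\le k<h).\tag{2}$$
Each inequality in (2) is either recorded or automatically true. Together they define an open convex region in the $(\alpha,\beta)$-plane.

The part of this region with $1/2<\alpha<1$ is convex, so its image under $c=\beta/(2\alpha-1)$ is an interval. Thus $C(w)\cap(0,1]$ is an interval, and part 1 follows because $C(w)$ is open.

For part 2, suppose that three lower bounds $\phi_l=\alpha k_l+\beta-m_l>0$, with $k_1<k_2<k_3$, define sides of the region. For $l=1$ or $l=3$, the integer $k=2k_2-k_l$ lies in $[k_1,k_3]$. The function $2\phi_2-\phi_l$ is negative along the side $\phi_2=0$ and positive along the side $\phi_l=0$. It therefore vanishes inside the region. There $\alpha k+\beta$ is an integer, contrary to (2). So at most two lower bounds define sides, and likewise at most two upper bounds do. ∎

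For three parties, the argument depends on the indices being integers.

**Lemma 2.** *Suppose that a quadratic with integer coefficients has leading coefficient $A\neq0$ and real roots $\sigma_1\le\sigma_2$. Then $[\sigma_1,\sigma_2]$ contains a fraction with denominator at most $\sqrt{|A|}$.*

*Proof.* Otherwise the interval lies strictly between consecutive Farey fractions $m/q<m'/q'$ of order $\lfloor\sqrt{|A|}\rfloor$. These differ by $1/(qq')$ and satisfy $q+q'>\sqrt{|A|}$.

Let $\bar\sigma$ be the midpoint of the roots. The absolute value of the quadratic at $m/q$ is at least $q^{-2}$ and at most $|A|(\bar\sigma-m/q)^2$. Hence $\bar\sigma-m/q\ge1/(q\sqrt{|A|})$. Similarly, $m'/q'-\bar\sigma\ge1/(q'\sqrt{|A|})$. Adding gives $q+q'\le\sqrt{|A|}$, a contradiction. ∎

**Theorem 1.** *If $w$ has at most three parties, then $C(w)$ is an interval.*

*Proof.* Suppose that a three-party sequence $w$ is a counterexample. By openness, there are $0<c_-<c_0<c_+<1$ with $c_\pm\in C(w)$ and $c_0\notin C(w)$. The inequalities between two parties are those recorded by their subsequence. By Proposition 1, they are solvable throughout $[c_-,c_+]$.

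Let $H$ be the number of seats of party 1; no party has more. For $i<j$, keep the recorded comparisons of $(i,a)$ with $(j,b)$ for which $H\ge a\ge b$. These imply the others. At $c_0$, some cycle of these comparisons has nonpositive weight, and it must be a triangle.

Call such a directed triangle *bad* if its weight is nonpositive somewhere in $(c_-,c_+)$. Suppose that a bad triangle compares $(1,X)$ with $(2,Y)$, compares $(2,Y')$ with $(3,Z')$, and compares $(1,X')$ with $(3,Z)$. Its weight is $\pm F$, where
$$F(c)=\log\frac{(X+c)(Y'+c)(Z+c)}{(Y+c)(Z'+c)(X'+c)}.$$
The function $F$ has the same nonzero sign at $c_-$ and $c_+$, and has a zero between them.

*Step 1. We have $X>Y$ and $X'>Z$, and the differences $X'-X$, $Y'-Y$, $Z'-Z$ have the same nonzero sign.*

At a zero $r\in(c_-,c_+)$ of $F$, there are reciprocal votes $\tau_1\le\tau_2\le\tau_3$ for which all three comparisons are ties. The ties occur at the times
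$$t_{12}=\tau_1(X+r)=\tau_2(Y+r),\quad t_{23}=\tau_2(Y'+r)=\tau_3(Z'+r),\quad t_{13}=\tau_1(X'+r)=\tau_3(Z+r).$$
Differentiation gives
$$F'(r)=(\tau_2-\tau_1)\Big(\frac1{t_{13}}-\frac1{t_{12}}\Big)+(\tau_3-\tau_2)\Big(\frac1{t_{13}}-\frac1{t_{23}}\Big).$$
The two terms have the signs of $(X-Y)(X-X')$ and $(Y'-Z')(Z'-Z)$, independently of $r$.

If both terms vanish, two pairs of factors cancel in $F$. The existence of a zero then forces $F\equiv0$, which is false. In every other case where the terms do not have strictly opposite signs, $F'$ has the same nonzero sign at every zero. Then $F$ has one zero and changes sign there, which is also false. So the signs are strictly opposite. This means that $\tau_1<\tau_2<\tau_3$ and that $t_{13}$ lies strictly between $t_{12}$ and $t_{23}$, which proves Step 1.

*Step 2. There is an integer $v\ge1$ with $v^2\le|X'-X|\,|Z'-X|$ and the following property. For either sign, if $0\le X\pm v<H$, then replacing $X$ by $X\pm v$ and changing $Y$ suitably gives another bad triangle.*

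Let $Q(c)$ be the numerator minus the denominator of the fraction defining $F$. It has degree at most 2, so it must be a quadratic with both roots in $(c_-,c_+)$. The triangle has nonpositive weight on the closed interval between these roots. Put $d=X-Y$ and $\sigma=d/(X+c)$. Expanding $Q$ about $-X$ gives
$$\frac{\sigma^2Q(c)}{d}=(X'-X)(Z'-X)\,\sigma^2+Q'(-X)\,\sigma+\frac{dQ''}{2}.$$
The coefficients are integers, and the first is nonzero because $Q(-X)\ne0$. By Lemma 2, there is a $c^*$ between the roots with $d/(X+c^*)=m/v$, where $v$ obeys the stated bound.

Let $\tilde X=X\pm v$ and $\tilde Y=Y\pm(v-m)$, and suppose $0\le\tilde X<H$. Then
$$\frac{\tilde Y+c^*}{\tilde X+c^*}=\frac{Y+c^*}{X+c^*},$$
so $0\le\tilde Y<\tilde X$. Since $(1,\tilde X)$ is served, its comparison with $(2,\tilde Y)$ is recorded. It has the same direction as the old comparison, because the inequalities between parties 1 and 2 are solvable at $c^*$. The new triangle thus has the same weight at $c^*$, and is bad.

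The same argument applies to the comparison of $(1,X')$ with $(3,Z)$. It gives a step $v'$ with $v'^2\le|X'-X|\,|Y'-X'|$.

*Step 3. A minimal bad triangle cannot exist.*

Choose a bad triangle with $|X'-X|$ least. Write $\{X,X'\}=\{\xi,\xi'\}$ with $\xi<\xi'$, and let $u,u'$ be the corresponding steps. Then
$$u^2\le(\xi'-\xi)|I-\xi|,\qquad u'^2\le(\xi'-\xi)|I'-\xi'|$$
for some $I,I'\in[0,H]$. A replacement leaves one of $Y'-Y$ and $Z'-Z$ unchanged. By Step 1, it preserves the sign of $X'-X$. Minimality therefore forces $\xi+u\ge H$ and $\xi'-u'<0$.

From $u'>\xi'$ we get $|I'-\xi'|>\xi'$, and so $H\ge I'>2\xi'$. But then $|I-\xi|\le H-\xi$ and $\xi'-\xi<H-\xi$. Hence $u<H-\xi$, a contradiction. ∎

## 4 Cutpoint Sets for More Than Three Parties

We first show that Theorem 1 is sharp.

**Example 2.** Put
$$u=11\cdot509,\quad v=15\cdot285,\quad s=331,\qquad u'=13\cdot509,\quad v'=17\cdot285,\quad s'=443,$$
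so that $u-v=4s$ and $u'-v'=4s'$. Consider the votes
$$\mathbf p=(uu'ss',\ vv'ss',\ u'v's',\ uvs).$$
Sainte-Laguë's method ranks the quotients $p_i/k$ with $k$ odd. Parties $i$ and $j$ tie exactly at the quotients $\gcd(p_i,p_j)/k$ with $k$ odd. Four of the greatest common divisors appear below. The other two are $\gcd(p_1,p_2)=146633$ and $\gcd(p_3,p_4)=145065$.

| Parties $i,j$ | $\gcd(p_i,p_j)$ | Divisor of $i$ | Divisor of $j$ |
|---|---|---|---|
| 1, 3 | $u's'=2931331$ | $us$ | $v'$ |
| 3, 2 | $v's'=2146335$ | $u'$ | $vs$ |
| 2, 4 | $vs=1415025$ | $v's'$ | $u$ |
| 4, 1 | $us=1853269$ | $v$ | $u's'$ |

Since $u's'<3vs$, these are the only ties among quotients of size at least $vs$. Let $w$ list the owners of all those quotients in decreasing order, resolving each tie in favor of the party named first in its row. With $z=2c-1$, the four resolutions form a cycle of weight
$$F(z)=\log\frac{(v'+z)(vs+z)(u+z)(u's'+z)}{(us+z)(u'+z)(v's'+z)(v+z)}.$$
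Here $F(0)=0$, so $1/2\notin C(w)$. Also $F'(0)=0$, because
$$\Big(\frac1v-\frac1u\Big)\Big(1-\frac1s\Big)=\frac{8}{145065}=\Big(\frac1{v'}-\frac1{u'}\Big)\Big(1-\frac1{s'}\Big).$$
Finally,
$$F''(0)=\frac8{145065}\left[\Big(\frac1u+\frac1v\Big)\Big(1+\frac1s\Big)-\Big(\frac1{u'}+\frac1{v'}\Big)\Big(1+\frac1{s'}\Big)\right]>0.$$

For small $z\neq0$, choose positions for which each of the four inequalities holds with slack $F(z)/4>0$. Up to scale, the corresponding votes tend to $\mathbf p$ as $z\to0$, so the other recorded inequalities hold as well. Thus $C(w)$ contains every cutpoint sufficiently near $1/2$, except $1/2$ itself.

### 4.1 Prescribing the cutpoint set

For general constructions we use parties of nearly equal size, whose claims interleave at indices near a large integer $K$. Put
$$f_a(c)=\log\frac{K+a+1+c}{K+a+c}.$$
For a polynomial $\Lambda=\sum n_aT^a$, write $\langle\Lambda\rangle=\sum n_af_a$ and $\|\Lambda\|=\sum|n_a|$. Let $\nabla=1-T$. Call $\Lambda\in\mathbb Z[T]$ *admissible* if it is divisible by $\nabla^{18}$ and has degree at most $K^{2/3}$. The following proposition is proved in the Appendix.

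**Proposition 2.** *Let $K$ exceed an absolute constant. Let $G$ be a directed graph, with loops and parallel arcs allowed, having at most $K^{1/4}$ vertices and arcs in total. Give each arc $e$ the weight $\langle\Lambda_e\rangle$, where the $\Lambda_e$ are admissible and $\sum_e\|\Lambda_e\|\le K^2$. Suppose that the set $C$ of $c\in[0,1]$ at which all directed cycles have positive weight is nonempty. Then $C=C(w)$ for a sequence $w$ of length at most $K^{16}$.*

To obtain exact endpoints, we need admissible weights that vanish at given rational points.

**Lemma 3.** *Fix $r,r'\in[0,1]$ with common denominator $q$. Let $L\to\infty$ through multiples of $q$, and put $K=L^2/q$. For large $L$, there are an admissible $\Lambda$ with $\|\Lambda\|=O(K^{3/2})$ and a number $\lambda>0$ such that, uniformly on $[0,1]$,*
$$\lambda\langle\Lambda\rangle=(c-r)(c-r')+O\big((c-r)^2/K\big).$$

*Proof.* For $0\le i,j\le20$, let
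$$y_{ij}=(L+1+qi)(L+qr+qj),\qquad a_{ij}=y_{ij}/q-r-K.$$
Each $a_{ij}$ is a nonnegative integer of size $O(K^{1/2})$. Define
$$\mathcal Dg=\sum_{i,j}e_{ij}\,g(y_{ij}),\qquad e_{ij}=(-1)^{i+j}\binom{20}i\binom{20}j.$$
This is a twentieth difference in each of $i$ and $j$, so it annihilates $y^k$ for $0\le k\le19$. It also annihilates $y^k\log y$ for these $k$, since $\log y_{ij}$ is a function of $i$ plus a function of $j$.

Put $\mu=q(r'-r)$, $\omega(y)=-2y-\mu$ and $\Pi=\sum e_{ij}\,\omega(y_{ij})T^{a_{ij}}$. The derivatives of $\Pi$ of orders $0,\dots,18$ vanish at $T=1$. Hence $\Lambda=\Pi/(T-1)$ is admissible. Its coefficients are, up to sign, partial sums of those of $\Pi$, so $\|\Lambda\|=O(K^{3/2})$.

With $z=q(c-r)$, we have $q(K+a_{ij}+c)=y_{ij}+z$. It follows that
$$\langle\Lambda\rangle=\mathcal D\big(\omega(y)\log(1+z/y)\big)=z(z-\mu)\,\mathcal D(y^{-1})+\sum_{k\ge2}O(z^2q^k)\,\mathcal D(y^{-k}).$$
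By the mean value theorem for differences,
$$\mathcal D(y^{-k})=q^{40}\big(k(k+1)\cdots(k+19)\big)^2(\theta_k\theta'_k)^{-k-20}$$
for some $\theta_k,\theta'_k\in[L,L+21q]$. Thus $\mathcal D(y^{-1})>0$, and the sum over $k\ge2$ is $O(z^2L^{-2})\,\mathcal D(y^{-1})$. Take $1/\lambda=q^2\mathcal D(y^{-1})$. ∎

**Theorem 2.** *Let $U$ be a relatively open subset of $[0,1]$ that is a finite union of intervals with rational endpoints. Then $U=C(w)$ for some finite sequence $w$, whose number of parties depends on $U$.*

*Proof.* For $U=\emptyset$ take $w=(1,2,2)$, and for $U=[0,1]$ take $w=(1,2)$. Otherwise, the complement of $U$ is a finite union of closed intervals $[r,s]$ with rational $r\le s$. For each one, apply Lemma 3 to the two pairs
$$\Big(r,\frac{r+2s}3\Big)\qquad\text{and}\qquad\Big(s,\frac{2r+s}3\Big).$$
Use the same $q$ and the same large $L$ throughout.

Both resulting functions are positive outside $[r,s]$. The first is nonpositive on $[r,(r+s)/2]$, and the second on $[(r+s)/2,s]$. These statements include the case $r=s$. So $U$ is exactly the set where all the functions are positive. Apply Proposition 2 to a graph with one vertex and one loop for each function. ∎

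Taking $U=[0,1]\setminus\{1/2\}$ answers the question in the introduction.

**Corollary 1.** *There is a finite sequence that every stationary divisor method other than Sainte-Laguë's produces for suitable votes, and that Sainte-Laguë's method produces for no votes.*

### 4.2 Counting the components of a cutpoint set

To obtain many components, we need a small graph whose shortest-path weight vanishes at many points and is positive nearby. We use a recursion with three copies, as in [14]. Here the weights are balanced so that, near each of these points, the shortest-path weight is exactly the squared distance to it.

Fix integers $m\ge1$ and $B\ge2$, and put $M=mB$ and $\epsilon=1/(100M)$. Let $E_k$ be the set of the $B^k$ numbers $\sum_{j=1}^kr_j\epsilon^j$ with $r_j\in\{0,\dots,B-1\}$.

**Lemma 4.** *Let $0\le k\le m$ and $|\theta|\le\epsilon^k/(10M)$. There is an acyclic graph $G_k(\theta)$ of size $O(3^kMB)$, with inputs and outputs each labeled $0,\dots,(m-k)B$, whose weights are polynomials in $c$ of degree at most 2 with coefficients in $[-1,1]$. Whenever $c=x+y$ with $x\in E_k$ and $|y|\le\epsilon^k/10$:*

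1. *the least weight of a path from input $b$ to output $b$ is $y^2+\theta by$;*
2. *every path from an input to an output with a different label has weight at least $\epsilon^{2k}/3$.*

*Proof.* For $k=0$, join input $b$ to output $b$ by an arc of weight $c^2+\theta bc$.

For $k\ge1$, put $e=\epsilon^k$. Take copies of
$$G_{k-1}(3e+3\theta/2),\qquad G_{k-1}(-6e),\qquad G_{k-1}(3e+3\theta/2),$$
and divide their weights by 3. These parameters are allowed because $\epsilon^{k-1}/(10M)=10e$. For $0\le b\le(m-k)B$ and $0\le r<B$, join output $b$ of the first copy to input $b+r$ of the second. Also join output $b+r$ of the second to input $b$ of the third. Give both arcs the weight $re(re-\theta b)/2$. The inputs and outputs of $G_k(\theta)$ come from the first and third copies. The bounds on size and coefficients follow by induction.

Let $r^*$ be the last digit of $x$. The inductive hypothesis applies with $y'=y+r^*e$. A path that changes its label inside a copy has weight at least
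$$\epsilon^{2k-2}\Big(\frac19-\frac1{600}\Big)-\frac{e^2}{400}>\frac{e^2}3.$$
Any other path has labels $b$, $b+r=b'+r'$ and $b'$ in the three copies. Direct substitution shows that the least weight of a path with these labels is
$$\tfrac12g_b(y'-re)+\tfrac12g_{b'}(y'-r'e),\qquad\text{where }g_b(z)=z^2+\theta bz.$$
If $r=r'=r^*$, then $b'=b$ and this equals $g_b(y)\le e^2/50$. Otherwise one argument has absolute value at least $0.9e$, and the weight is at least $(0.72-0.0025)e^2/2>e^2/3$. ∎

The next lemma, proved in the Appendix, replaces these weights by admissible ones.

**Lemma 5.** *There is an absolute constant $A$ such that, for all integers $d\ge2$ and $K\ge2^{Ad}$, some $\lambda>0$ has the following property. For every polynomial $P$ of degree at most 2 with coefficients in $[-1,1]$, there is an admissible $\Lambda$ with $\|\Lambda\|\le K$ and $|\lambda\langle\Lambda\rangle-P|\le K^{2-d}$ on $[0,1]$.*

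**Theorem 3.** *There are constants $\kappa_1,\kappa_2>0$ such that the following hold for all large $n$.*

1. *If $w$ has at most $n$ parties and any finite length, then $C(w)$ has at most $n^{\kappa_2\log n}$ connected components.*
2. *For some $w$ with at most $n$ seats, and hence at most $n$ parties, $C(w)$ has at least $n^{\kappa_1\log n}$ connected components.*

*Proof.* For part 1, assume $C(w)\ne\emptyset$. By Proposition 1, we need at most four arcs between each pair of parties. The weights of two walks of length at most $2n$ are either identical or agree at no more than $4n$ points of $(0,1)$.

We cut $(0,1)$ at finitely many points into $N_k$ open intervals. On each interval, every ordered pair of parties should have a fixed lightest walk among those of length between 1 and $2^k$, if such walks exist. We can take $N_0=O(n^2)$. On one of these intervals, a lightest walk of length at most $2^{k+1}$ is found among $n+1$ candidates: the previous walk and the concatenations through each party. Cutting at all crossings of candidates gives $N_{k+1}=O(n^5)N_k$.

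After $\lceil\log_2n\rceil$ steps there are $n^{O(\log n)}$ intervals. On each, membership in $C(w)$ is decided by the signs of the weights of at most $n$ fixed closed walks. This requires $O(n^2)$ further cuts per interval, which proves part 1.

For part 2, take $B=2^m$. The graph $G_m(0)$ has one input and one output. Add an arc of weight $-\epsilon^{2m}/200$ from the output to the input. For each $x\in E_m$, the lightest cycle has weight $-\epsilon^{2m}/200$ at $c=x$ and weight $\epsilon^{2m}/200$ at $c=x+\epsilon^m/10$. These two kinds of points alternate in $[0,1]$.

Let $d=m+4$ and $K=2^{A'm}$, where $A'$ is a large absolute integer constant. Then the graph has size at most $K^{1/4}$, Lemma 5 applies, and $K\ge\epsilon^{-2}$. Replace each weight by its approximation. The weight of a cycle changes by at most $K^{-m-1}<\epsilon^{2m}/200$, so the signs just found are preserved.

Proposition 2 now gives a sequence of length at most $2^{16A'm}$ whose cutpoint set has at least $|E_m|=2^{m^2}$ components. Take $m=\lfloor\log_2n/(16A')\rfloor$. ∎

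## 5 Conclusion

The Northern Ireland sequence of Example 1 excludes only Adams' method. For at most three parties, a sequence can only exclude methods from the two ends of the scale. With enough parties, it can exclude any one rational cutpoint and nothing else. Thus a method lying between two others need not reproduce a sequence that both of them can produce.

Theorem 2 does not characterize all cutpoint sets. An endpoint $r\in(0,1)$ of a component is a zero of a cycle weight that does not vanish identically. Hence $r$ is algebraic, and the numbers $r,r+1,r+2,\dots$ are multiplicatively dependent. Drungilas and Dubickas [8] asked whether every algebraic number has this property, and Andersson [1] derived it from conjectures on smooth values of polynomials. Extending Theorem 2 to all algebraic endpoints would answer their question for numbers in $(0,1)$.

We have not tried to make the sequences short. The one in Example 2 has about three million seats, and we do not know the shortest sequence with a disconnected cutpoint set. We also leave open whether one can decide in polynomial time if $C(w)$ is empty.

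## Appendix

We use three elementary facts. First, taking differences of $f_a=\int_c^{c+1}dz/(K+a+z)$ gives
$$\langle T^a\nabla^j\rangle=\int_c^{c+1}\frac{j!\,dz}{(K+a+z)(K+a+z+1)\cdots(K+a+z+j)}.\tag{3}$$
Consequently, for fixed $j$ and a Laurent polynomial $\Theta$ with exponents $O(K^{2/3})$,
$$\langle\nabla^j\Theta\rangle=j!\,K^{-j-1}\big(\Theta(1)+O(\|\Theta\|K^{-1/3})\big).\tag{4}$$
Finally, if $\nabla$ divides $\Lambda$, the coefficients of the quotient are partial sums of those of $\Lambda$, so
$$\|\Lambda/\nabla\|\le\|\Lambda\|\deg\Lambda.\tag{5}$$

### Proof of Proposition 2

All estimates are uniform for $c\in C$ and have absolute constants. Call a function on $C$ *steady* if it is everywhere positive, everywhere negative, or everywhere zero. We construct positions $x_i(c)$ for which all relevant comparisons of claims are steady.

*Step 1: Preparing the graph.* By (5), the $\Lambda_e$ can be written using at most $K^{14}$ terms $\pm T^a\nabla^{18}$ in total, with $0\le a\le K^{2/3}$. Subdivide each arc into two, one carrying its positive terms and one its negative terms. The set $C$ is unchanged, and the new graph has $N\le3K^{1/4}$ vertices and arcs in total. Write $W_e$ for its weights.

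By (4), the absolute weights of all the terms sum to $O(K^{-5})$. The construction at the end of Section 2 therefore gives numbers $\pi_v(c)=O(K^{-5})$, for $c\in C$, such that
$$\pi_v<\pi_u+W_e\qquad\text{for every arc }e\text{ from }u\text{ to }v.\tag{6}$$

*Step 2: Moves and rounds.* Put $\delta_a=f_a-f_{a+1}$. The *move* $(a,b)$ adds $\delta_a-\delta_b$ to a function, and its *rise* is $b-a$. The added function is $\langle\nabla^2\Theta\rangle$ for a $\Theta$ with $\Theta(1)=b-a$ and $\|\Theta\|=|b-a|$.

Let $m=2^{16}$. For each sign, fix an expansion
$$\pm\nabla^{17}=\sum_{k=1}^m(T^{\alpha_k}-T^{\beta_k}),\qquad 0\le\alpha_k,\beta_k\le17.$$
For an integer $R$ chosen below, let $\gamma_k=R+100m2^k$ for $1\le k\le m$, and extend this with period $m$. A *round at $a$* consists of the moves
$$(a+\alpha_k,\ a+\gamma_k),\qquad(a+\gamma_{k+2},\ a+\beta_k),$$
performed for $k=1,\dots,m$ in turn. A complete round adds $\pm\langle T^a\nabla^{18}\rangle$ and has total rise 0.

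For $0\le k<m$, the cumulative rises after $2k$ and $2k+1$ moves are within $17m$ of
$$\gamma_1+\gamma_2-\gamma_{k+1}-\gamma_{k+2}\qquad\text{and}\qquad\gamma_1+\gamma_2-\gamma_{k+2},$$
respectively. By uniqueness of binary expansions, the $m$ cumulative rises of each kind are distinct. Those of the first kind lie within an absolute integer constant $A_0$ of 0, and those of the second kind lie within $A_0$ of $R$. Choose $R=100A_0N=O(K^{1/4})$.

*Step 3: Stations.* Number the vertices and arcs together from 1 to $N$. If arc $e$ has number $i$, put $Y_e=3A_0i$. If vertex $v$ has number $i$, put $Y_v=R+3A_0i$ and
$$x_v=\pi_v+\delta_0-\delta_{Y_v}.$$
For an arc $e$ from $u$ to $v$, start at $x_u$ and make the move $(Y_u,Y_e)$. Then perform one round for each term carried by $e$, and finish with the move $(Y_e,Y_v)$.

The functions $x_v$ and the functions reached after each move are the *stations*. The last station of $e$ is called *terminal*. By (6), it equals
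$$x_v+(\pi_u+W_e-\pi_v)>x_v.\tag{7}$$

Give $x_v$ the *height* $Y_v$, and let each move change the height by its rise. All heights lie in $[0,0.04R]\cup[R,1.04R]$, and each move passes from one of these intervals to the other. A station of height $Y$ is a sum of at most $2m+1$ moves and a quantity $O(K^{-5})$. By (4), it equals
$$2K^{-3}(Y+o(1)).\tag{8}$$

We claim that *the difference of two stations is steady unless both are terminal*. For different heights, this follows from (8). For the common height $Y_v$, it follows from (7). In the remaining case, the stations belong to the same arc and occur at the same stage of two rounds, say at $a$ and $a'$. Their difference is a sum of complete rounds, all of one sign and of total size $O(K^{-5})$, plus
$$\langle(T^a-T^{a'})\nabla^2\Theta\rangle.$$
Here $\nabla^2\Theta$ describes the unfinished round, and $\Theta=0$ for stations of height $Y_e$. If $\Theta=0$ or $a=a'$, the difference is steady. Otherwise $\Theta(1)$ is a nonzero cumulative rise and $\|\Theta\|=O(R)$. The displayed term is then $6K^{-4}(a'-a)(\Theta(1)+o(1))$, which dominates. This proves the claim.

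*Step 4: The parties.* Create a party at each nonterminal station. Each move, read from its lower station $\xi$ to its higher station $\xi'$, has the form
$$\xi'=\xi+\delta_a-\delta_b,\qquad s=b-a\in[0.96R,1.04R].$$
For this move, create two *outer* parties and one *middle* party, at the positions
$$\xi+f_a\quad\text{(outer)},\qquad\xi+f_a-f_b\quad\text{(middle)},\qquad\xi'+f_{a+1}\quad\text{(outer)}.$$
Passing from $\xi$ through these three positions to $\xi'$, the successive differences are
$$f_a,\quad-f_b,\quad f_{b+1},\quad-f_{a+1}.\tag{9}$$
The terminal station of $e$ occurs in only one outer position, with subscript $Y_e+1$. These subscripts are distinct, so Step 3 gives:

$(*)$ If $\zeta+f_d$ and $\zeta'+f_d$ are outer positions with the same subscript, then $\zeta-\zeta'$ is steady.

*Step 5: Comparisons between claims of index at most $H=\lfloor3K/2\rfloor$ are steady.* Outer positions are $(1+o(1))/K$, and all other positions are $o(1/K)$. Raising an index by one adds at least $1/(H+1)=(2/3-o(1))/K$ to the logarithm of the time. A claim therefore precedes every claim whose index is higher by at least two. It also precedes a claim whose index is higher by one, except possibly when its own party is outer and the other is not.

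It remains to consider $x_i-x_j$ for all parties, and $x_i-f_t-x_j$ when $i$ is outer, $j$ is not, and $t\ge-K$.

Stations, middle positions and outer positions have different orders of magnitude. This and Step 3 settle $x_i-x_j$ unless both parties are middle or both are outer. If $x_i=\zeta+f_d$ and $|t-d|>10R$, then $|f_d-f_t|\ge9RK^{-2}$ by (4) and monotonicity in $t$. This dominates $|\zeta-x_j|\le2RK^{-2}$, so $x_i-f_t-x_j$ is steady.

Every remaining difference has one of two forms, in which $\zeta+f_d$ is an outer position.

**(a)** The form $\zeta-\zeta'+f_d-f_t$, where $\zeta'$ is a nonterminal station or $\zeta'+f_t$ is an outer position.

If $d\ne t$, then $|f_d-f_t|\ge(1-o(1))K^{-2}$ dominates $\zeta-\zeta'=O(RK^{-3})$. If $d=t$, apply Step 3 or $(*)$.

**(b)** The form $\zeta+f_d-f_t-(\xi+f_a-f_b)$, where the bracket is a middle position and $|t-d|\le10R$. This includes the difference of two middle positions.

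By (4), the expression equals $K^{-2}(t-d-s+o(1))$. It is steady if $t-d\neq s$, so suppose $t-d=s$. For $d=a$ it equals $\zeta-\xi$, and for $d=a+1$ it equals $\zeta-\xi'$. Both are steady by $(*)$. For any other $d$, it equals
$$\zeta-\xi+\langle(T^d-T^a)(1-T^s)\rangle=2K^{-3}\big(\Delta+s(a-d)(1+o(1))\big),$$
where $\Delta\in[-0.04R,1.04R]$ is the height of $\zeta$ minus that of $\xi$. Since $s\ge0.96R$, this is positive for $d\le a-1$ and negative for $d\ge a+2$. This completes Step 5.

*Step 6: The sequence.* Give the parties distinct ranks, with the vertex parties first and the other ranks increasing along each arc. For each $c\in C$, subtract $\eta$ times its rank from each position, where $\eta>0$ is small and may depend on $c$. This preserves the strict comparisons and resolves all ties by rank. The claims of index at most $H$ now have the same strict order for every $c\in C$.

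Let $w$ list their parties up to and including the first claim of index $H$, with the parties renumbered by first appearance. Then $C\subseteq C(w)$. There are $O(K^{14})$ parties, so $w$ has length at most $K^{16}$.

Every claim of index at most $H-2$ is served. Each step in (9) corresponds to a comparison of two such claims, with consecutive indices $K+O(K^{2/3})$. Along an arc, $w$ therefore records at each step the inequality
$$x_{\rm next}<x_{\rm previous}\pm f_t,$$
where $\pm f_t$ is the difference from (9) in the direction of travel. The ranks give this inequality at every step except the last. At the last step, the next party is the head of the arc, and (7) gives it.

Summing along an arc $e$ from $u$ to $v$ shows that any solution $\tilde x$ of the recorded inequalities, at any cutpoint, satisfies
$$\tilde x_v<\tilde x_u+\delta_{Y_u}-\delta_{Y_v}+W_e.$$
Summing around a directed cycle shows that its weight is positive. Hence $C(w)\subseteq C$. ∎

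### Proof of Lemma 5

Choose $A$ so that each of the finitely many quantities $2^{O(d)}$ below is at most $K^{1/100}$. We first find an approximation with large coefficients, and then reduce them.

*Step 1: A first approximation.* Let $\tilde P$ be the polynomial of degree at most 2 with $\int_c^{c+1}\tilde P(z)\,dz=P(c)$. Its coefficients are $O(1)$. Put
$$J=13d,\qquad\Omega(z)=K^{-J-1}\prod_{i=0}^J(K+z+i),\qquad\omega_j(z)=\prod_{j<i\le J}(K+z+i).$$
The coefficient of $z^k$ in $\Omega$ is at most $2^{O(d)}K^{-k}$. The truncation $V$ of $\Omega\tilde P$ to degree $d$ therefore satisfies $\|V\|\le2^{O(d)}$, and $|V-\Omega\tilde P|\le2^{O(d)}K^{1-d}$ on $[0,2]$.

Write $V=\sum_{j=12d}^J\rho_j\omega_j$ by Newton interpolation. The $\rho_j$ are divided differences of $V$ at points of $[-2K,0]$, so $|\rho_j|\le\|V\|(2K+1)^d\le K^{d+1}$. Set
$$\mu=J!\,K^{3d},\qquad\lambda=K^{J+1}/\mu,\qquad N_j=\lfloor\mu\rho_j/j!\rfloor,\qquad\Lambda_0=\sum_{j=12d}^JN_j\nabla^j.$$
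Then $|N_j|\le K^{6d}$, and $\lambda\le K^{10d+1}$ does not depend on $P$. By (3),
$$\lambda\langle\Lambda_0\rangle=\int_c^{c+1}\frac{\sum_j(N_j\,j!/\mu)\,\omega_j(z)}{\Omega(z)}\,dz.$$
The numerator differs from $V$ by at most $(d+1)K^{-3d}(2K)^d\le K^{-d}$, and $\Omega\ge1$. Hence
$$|\lambda\langle\Lambda_0\rangle-P|\le2^{O(d)}K^{1-d}.\tag{10}$$

*Step 2: Reducing the coefficients.* We construct $\Lambda\equiv\Lambda_0\pmod{\nabla^{80d}}$ from products familiar from the Prouhet–Tarry–Escott problem [3]. Let $B_j=6^j\lceil K^{1/2}\rceil$, so that $|N_j|\le B_0^j$. A product
$$\pm\prod_{i=1}^j(1-T^{u_i}),\qquad0\le u_i\le B_j,\tag{11}$$
has norm at most $2^j$ and is congruent to $\pm u_1\cdots u_j\nabla^j$ modulo $\nabla^{j+1}$. For $k>j$, its coefficient of $\nabla^k$ has absolute value at most $\binom{jB_j}{k}\le(\mathrm eB_j)^k$, where $\mathrm e=2.718\ldots$.

Start with $\Lambda=0$. For $k=1,\dots,80d-1$ in turn, we correct the coefficient of $\nabla^k$ by adding at most $k$ products (11) with $j=k$. By induction, the required correction has absolute value at most
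$$B_0^k+\sum_{j<k}j(\mathrm eB_j)^k\le k^2(\mathrm eB_{k-1})^k<B_k^k.$$
Its expansion in base $B_k$ writes it, up to sign, as a sum of $k$ products of $k$ integers from $[0,B_k]$. So the correction can be made, and it leaves the earlier coefficients unchanged.

The resulting $\Lambda$ has norm $2^{O(d)}\le K$ and degree at most $2^{O(d)}K^{1/2}\le K^{2/3}$. It is divisible by $\nabla^{12d}$, and hence is admissible.

Finally, write $\Lambda-\Lambda_0=\nabla^{80d}\Theta$. Since $\|\Lambda-\Lambda_0\|\le K^{7d}$, inequality (5) gives $\|\Theta\|\le K^{61d}$. Also $(80d)!\le K^d$. By (3),
$$\lambda|\langle\Lambda-\Lambda_0\rangle|\le K^{10d+1}\cdot K^{61d}\cdot K^{d}\cdot K^{-80d-1}=K^{-8d}.$$
Together with (10), this proves the lemma. ∎
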